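# The small-penalty end of the penalized weighted LAD path: a sharp consistency threshold and a cascade of limit laws

Claude

*Autonomous unpublished manuscript*

Penalized weighted least absolute deviation (PWLAD) regression declares almost every observation an outlier when its tuning parameter $\lambda$ is small. We ask how small $\lambda$ can be before the coefficient estimate fails, and what the estimate does afterwards. We treat the global, non-adaptive estimator with a fixed number $p$ of coefficients and i.i.d. data. The errors are independent of the covariates and have a uniformly continuous density with a unique mode at zero. The design satisfies weak moment and non-degeneracy conditions.

For $\lambda_n\to0$, we prove that PWLAD is consistent if and only if $\lambda_n\ge n^{-1-o(1)}$. The number of observations that keep full weight may therefore grow arbitrarily slowly. For $\lambda_n=n^{-\gamma}$, with $\gamma>1$ different from $1+p/2,1+p/3,\dots$, the estimator is asymptotically a trimmed LAD fit to a fixed number $k$ of observations, and we find its limit law. For Gaussian data, this is the law of least squares on $k$ fresh observations.

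The same threshold is necessary and sufficient for the convergence of all maximizers in kernel mode estimation and modal regression, provided the kernel is symmetric and concave on a compact support. The usual bandwidth condition for these problems is $n\lambda_n/\log n\to\infty$.

AMS 2000 subject classifications: Primary 62F35, 62F12; secondary 62G07, 60G70.

Keywords and phrases: Elemental fit, Modal regression, Poisson approximation, Solution path, Weighted least absolute deviation.

## 1. INTRODUCTION

Suppose that the pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ satisfy

$$y_i=x_i'\beta^*+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$

Gao and Feng [9] proposed to estimate $\beta^*$ together with one weight for each observation. In its non-adaptive form, their PWLAD estimator is

$$(\widehat\beta,\widehat w)(\lambda)\in\arg\min_{\beta,\ 0<w_i\le1}\Big\{\frac12\sum_{i=1}^n w_i^2|y_i-x_i'\beta|+\lambda\sum_{i=1}^n(1-w_i)\Big\}. \tag{2}$$

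Observations with $\widehat w_i=1$ are called normal, and the others are reported as outliers. The authors plot solution paths in $\lambda$ and remark that the weights collapse towards zero when $\lambda$ is small. They do not study what happens to $\widehat\beta$ there. Since (2) then selects a few observations that happen to be nearly coplanar, one might expect the estimate to be worthless.

The closest statistical theory is that of mode estimation, because $\lambda$ acts as a bandwidth. Kernel estimators of a mode go back to [5, 16]. Regression versions were studied in [11, 13, 14, 20]; see [15] for another approach. The weakest bandwidth condition for consistency that we know of is

$$n\lambda_n/\log n\to\infty, \tag{3}$$

used in [18] for location and in [11] for regression. It makes the normalized criterion converge uniformly.

Smaller windows have been studied in geometric probability. Poisson limits for close pairs and nearly collinear points appear in [12, 19]. The monograph [17] treats small clusters, whose counts involve powers of the density, and the size of the largest cluster, which diverges for window widths $n^{-1-o(1)}$. For widths that are also $o(\log n/n)$, the leading order of that size does not depend on the density. It therefore does not tell us where the best cluster lies.

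In this paper we show that, for $\lambda_n\to0$, the exact condition for consistency is

$$\liminf_{n\to\infty}\frac{\log(n\lambda_n)}{\log n}\ge0. \tag{4}$$

This allows $n\lambda_n\to0$, so that the window around the true regression plane is usually empty. We prove the result for PWLAD and for a class of kernels that includes the uniform, triangular and Epanechnikov kernels. Below the threshold, we show that the PWLAD path passes through infinitely many phases, with explicit and mutually independent limits.

Section 2 describes the path. Section 3 states the results, and Section 4 evaluates the limit laws in two examples. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. THE PWLAD SOLUTION PATH

Write $r_i(\beta)=y_i-x_i'\beta$. For fixed $\beta$, the optimal weight in (2) is $\min\{1,\lambda/|r_i(\beta)|\}$, as noted in [9]. Substituting it turns the objective into $\lambda\{n-S_\lambda(\beta)\}$, where

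$$S_\lambda(\beta)=\sum_{i=1}^nK\big(r_i(\beta)/\lambda\big),\qquad K(u)=\begin{cases}1-|u|/2,&|u|\le1,\\ 1/(2|u|),&|u|>1.\end{cases} \tag{5}$$

Thus $\widehat\beta(\lambda)$ maximizes $S_\lambda$. The function $K$ is convex on $[0,\infty)$ and satisfies $1-|u|/2\le K(u)\le1/(2|u|)$.

For an index set $T$, let $X_T$, $y_T$ and $r_T$ denote the corresponding rows. The letter $h$ always denotes a set of $p$ indices, and $b_h=X_h^{-1}y_h$ is its *elemental fit*.

**Proposition 1.** *Suppose that $n>p$ and every $X_h$ is invertible. Then $S_\lambda$ attains its maximum at an elemental fit. If the maximum is less than $(n-p+1)/2$, every maximizer is elemental.*

*Remark 1*: If no $p+1$ observations are fitted exactly, then for all small $\lambda$,
$$S_\lambda(b_h)=p+\frac\lambda2\sum_{i\notin h}\frac1{|r_i(b_h)|}.$$
The path therefore ends at an elemental fit whose remaining absolute residuals have the least harmonic mean.

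*Remark 2*: Put $\mu=n\lambda$. If $\mu\le1$, then

$$K(r/\lambda)=\mu K(nr)+g(r),\qquad 0\le g\le1,\qquad g(r)=0\ \text{ for }|r|\ge1/n. \tag{6}$$

Indeed, $\mu K(nr)$ equals $K(r/\lambda)$ for $r\ge1/n$, and on $[0,1/n]$ it is the tangent to that convex function at $1/n$. So the criterion is a multiple of $S_{1/n}$ plus a short-range score.

## 3. CONSISTENCY AND LIMIT LAWS

The dimension $p$ is fixed, $\lambda_n>0$ is non-random, and $\mu_n=n\lambda_n$. The estimator $\widehat\beta$ is any measurable global solution of (2). We write "whp" for "with probability tending to one" and use two conditions.

(A1) The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $x_i$. The error density $f$ is uniformly continuous, and $f(t)<f_0:=f(0)$ for $t\ne0$.

(A2) For some $a>0$, $E\|x_1\|^a<\infty$ and $E|\det X_h|^{-a}<\infty$.

Condition (A1) needs neither symmetry nor moments. It is preserved when each error is divided by an independent random weight in $(0,1]$, which gives an i.i.d. version of the variance-inflation model of [9]. Condition (A2) holds in the location model. By the small-ball inequality for polynomials [4], it also holds for covariates with a log-concave density, with or without an intercept.

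### 3.1 The consistency threshold

**Theorem 1.** *Suppose that (A1) and (A2) hold and $\lambda_n\to0$. Then $\widehat\beta(\lambda_n)\to\beta^*$ in probability if and only if (4) holds.*

*Remark 3*: Take integers $k_n\to\infty$, however slowly, and let $\mu_n=n^{-p/k_n}$. Then (4) holds. By the first-moment bound (9) below, whp at most $p+2k_n$ observations are declared normal. If also $\mu_n\log n\to0$, then $ES_{\lambda_n}(\beta^*)\to0$, while $S_{\lambda_n}(b_h)\ge p$ for every $h$. The true coefficient then scores worse whp than every elemental fit, and yet the maximizer converges to it.

### 3.2 The path below the threshold

Put $A_j=n^p\mu_n^j$. Up to a constant, this bounds the expected number of elemental fits with $j$ further residuals in $[-\lambda_n,\lambda_n]$. We say that $(\lambda_n)$ is in

- *phase $1$* if $A_2\log n\to0$;
- *phase $j$*, for $j\ge2$, if $A_j\to\infty$ and $A_{j+1}\to0$.

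For $\lambda_n=n^{-\gamma}$, phase $1$ is $\gamma>1+p/2$, and phase $j\ge 2$ is $1+p/(j+1)<\gamma<1+p/j$.

Let $k=p+j$, and let $X$ be the matrix with rows $x_1',\dots,x_k'$. Project the unit $\ell_1$ ball of $\mathbb R^k$ orthogonally onto $\operatorname{col}(X)^\perp$, and let $v(X)$ be the $j$-dimensional volume of the image. Define

$$V(X)=v(X)\sqrt{\det X'X},\qquad q_j(b)\ \propto\ E\Big[V(X)\prod_{i=1}^kf(x_i'b)\Big]. \tag{7}$$

We shall see that $q_j$ can be normalized to a probability density on $\mathbb R^p$. Recall that a least trimmed absolute deviation (LTAD) fit with coverage $k$ minimizes the sum of the $k$ smallest absolute residuals [10].

**Theorem 2.** *Suppose that (A1) and (A2) hold and $(\lambda_n)$ is in phase $j$.*

*(a) Whp, $\widehat\beta(\lambda_n)$ is an LTAD fit with coverage $p+j$. If $A_j\to\infty$, then whp exactly $p+j$ observations are declared normal.*

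*(b) $\widehat\beta(\lambda_n)-\beta^*$ converges in distribution to the law with density $q_j$.*

*(c) For finitely many sequences in distinct phases, the estimators computed from the same sample are asymptotically independent, and their sets of normal observations are whp pairwise disjoint.*

By (c), the outlier sets along the path are far from nested: each phase discards all the observations trusted in the others. The power $1/|u|$ in (5) is what produces the logarithm in the definition of phase $1$.

### 3.3 Classical modal regression

Let $L\ge0$ be even, vanish outside $[-1,1]$, and be continuous and concave on $[-1,1]$, with $L(0)=1$. Let $\mathcal M_n$ be the set of maximizers of
$$G(\beta)=\sum_{i=1}^nL\big(r_i(\beta)/\lambda_n\big).$$
The uniform kernel gives the criteria of [5, 13] and the consensus criterion of [8]. The Epanechnikov kernel gives that of [14]. Ties are possible, so we consider all maximizers.

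**Theorem 3.** *Suppose that (A1) and (A2) hold and $\lambda_n\to0$. Then $\sup_{\beta\in\mathcal M_n}\|\beta-\beta^*\|\to0$ in probability if and only if (4) holds.*

In particular, (3) is not necessary for weak consistency, even for the mode of a univariate density.

## 4. EXAMPLES

**Example 1.** *[Location model]* If $p=1$ and $x_i=1$, then $V$ is constant and $q_j\propto f^k$ with $k=j+1$. Standard normal errors give $N(0,1/k)$. Standard double exponential errors give a double exponential law with scale $1/k$. Errors from $t(2)$ give a density proportional to $(2+b^2)^{-3k/2}$.

**Example 2.** *[Gaussian regression]* Let $\varepsilon_i\sim N(0,\sigma^2)$. Suppose that $x_i$ is centered non-degenerate Gaussian, or consists of an intercept and a non-degenerate Gaussian vector. By rotational invariance, $\operatorname{col}(X)$ is independent of $X'X$; with an intercept, use the rotations that fix the vector of ones. Since $v(X)$ depends only on $\operatorname{col}(X)$,
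$$q_j(b)\ \propto\ E\Big[\sqrt{\det X'X}\,\exp\{-b'X'Xb/(2\sigma^2)\}\Big].$$
This is the error density of least squares on $k$ observations. In phase $j$, PWLAD on the whole sample thus has the same limit law as least squares on $p+j$ fresh observations.

## 5. DISCUSSION

A nearly coplanar set of $k$ observations is exponentially more likely, in $k$, to occur near the true plane than away from it. The proof shows that this advantage decides the maximizer as soon as $k$ diverges, without uniform convergence of the criterion. When $k$ stays bounded, so does the advantage, and the limit is non-degenerate.

The results concern global solutions. They do not describe the local solutions returned by the alternating algorithm of [9], or its adaptive penalty. We have not found the limit laws on the boundaries between phases, although Theorem 1 proves inconsistency there. Nor have we found the convergence rate just above the threshold. Theorem 3 does not cover kernels, such as the Gaussian, that are not concave on their support.

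## 6. PROOFS

By equivariance, take $\beta^*=0$. We drop the subscript on $\lambda_n$ and $\mu_n$. The positive constants $c,C$ do not depend on $n$, and $|U|$ denotes the Lebesgue measure of $U\subset\mathbb R^j$.

### 6.1 Preliminary results

*Proof of Proposition 1.* The hyperplanes $r_i=0$ divide $\mathbb R^p$ into finitely many polyhedra containing no line. On each, $S_\lambda$ is convex and bounded, so it attains its maximum at a vertex. Vertices are elemental fits.

Suppose that fewer than $p$ residuals vanish at a maximizer $b$. Choose $z\ne0$ orthogonal to the corresponding $x_i$. Then $t\mapsto S_\lambda(b+tz)$ is convex near $0$. It is strictly convex if some $i$ has $|r_i(b)|>\lambda$ and $x_i'z\ne0$, which is impossible at a maximum. At most $p-1$ indices have $x_i'z=0$, so $S_\lambda(b)\ge(n-p+1)/2$. □

The residual $r_i(b)$ has density $m_b(r)=Ef(x_1'b+r)\le f_0$. These densities are uniformly equicontinuous in $r$. Put $m(b)=m_b(0)$, which is continuous with $m(0)=f_0$.

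By (A2), $P(x_1'z=0)=0$ for $z\neq0$. Compactness of the sphere then gives $\sup_{\|z\|=1}P(|x_1'z|\le t)\to0$ as $t\to0$. Also, a uniformly continuous density vanishes at infinity. Hence for each $\delta>0$ there are $\theta\in(0,1)$ and $w_0>0$ such that

$$m_b(r)\le\theta f_0\qquad\text{for }\|b\|\ge\delta,\ |r|\le w_0. \tag{8}$$

The probability $\pi(\delta)=P(\|b_h\|\le\delta)$ is positive. It tends to $0$ with $\delta$, because $b_h$ has a density.

**Lemma 1.** *Let $w=w_n\to0$ with $\liminf nw>0$, and put $a_n=nw\log(1/w)$. Then $\max_h|S_w(b_h)/a_n-m(b_h)|\to0$ in probability.*

*Proof.* Let $Z=K(r_1(b)/w)$. For fixed $\eta>w$,
$$\int_{-\eta}^{\eta}K(r/w)\,dr=w\{3/2+\log(\eta/w)\},$$
and $K(r/w)\le w/(2\eta)$ for $|r|>\eta$. Thus, uniformly in $b$,
$$EZ=w\log(1/w)\{m(b)+o(1)\},\qquad EZ^2\le Cw.$$
Since $0\le Z\le1$, we have $\log Ee^{\pm s(Z-EZ)}\le s^2e^sEZ^2$ for $s>0$.

Condition on the observations in $h$. The probability that $S_w(b_h)$ differs from its conditional mean by more than $\eta a_n$ is at most $2\exp(-s\eta a_n+Cs^2e^snw)$. Now $a_n\ge c\log n$ and $nw=o(a_n)$. For a large fixed $s$ the bound is $o(n^{-p})$, and we sum over $h$. □

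If $\lambda\to0$, Lemma 1 with $w=\max(\lambda,1/n)$ gives $\max S_\lambda\le\max S_w=o_P(n)$. So $\widehat\beta$ is whp elemental.

For $U\subset\mathbb R^j$, a *$U$-cluster* is a pair $(h,J)$ of disjoint index sets such that $J$ has $j$ elements and $r_J(b_h)\in U$. Write $k=p+j$ and
$$\Lambda(U)=\frac{n^kf_0^j|U|}{p!\,j!}.$$
Conditioning on the observations in $h$ gives, for Borel $B\subset\mathbb R^p$,

$$E\,\#\{U\text{-clusters with }b_h\in B\}\le\Lambda(U)\,P(b_h\in B). \tag{9}$$

If $U\subset[-w_0,w_0]^j$, then (8) gives in the same way

$$E\,\#\{U\text{-clusters with }\|b_h\|\ge\delta\}\le\theta^j\Lambda(U). \tag{10}$$

For $\kappa\ge1$, call a set $T$ of $k$ indices *$\kappa$-regular* if $\|x_i\|\le\kappa$ for $i\in T$ and $1/\kappa\le|\det X_h|\le\kappa$ for every $h\subset T$. By (A2) and the inequalities of Hadamard and Markov,

$$P(T\text{ is not }\kappa\text{-regular})\le Ck^p\kappa^{-a/p}. \tag{11}$$

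**Lemma 2.** *Let $U\subset[-w,w]^j$ and $T=h\cup J$. Given the observations in a set $I\subset T$ of size $l$, the probability that $T$ is $\kappa$-regular and $(h,J)$ is a $U$-cluster is at most*
$$\kappa^2f_0^j|U|\quad\text{if }l\le p,\qquad\qquad(2p\kappa^2)^p(4f_0w)^{k-l}\quad\text{if }l>p.$$

*Proof.* Condition also on a regular $X_T$.

If $l\le p$, enlarge $I$ to a set $\tilde h\subset T$ of size $p$ and condition on $\varepsilon_{\tilde h}$. In the coordinates $b_h$ and $u=r_J(b_h)$,

$$d\varepsilon_T=|\det X_h|\,db_h\,du. \tag{12}$$

The same holds for $\tilde h$ and its residual vector $\tilde u$. Both $\tilde u$ and $b_{\tilde h}-b_h$ are linear functions of $u$ alone. Therefore $|\det X_h|\,du=|\det X_{\tilde h}|\,d\tilde u$, and the remaining $j$ errors must lie in a set of measure at most $\kappa^2|U|$.

If $l>p$, choose $\tilde h\subset I$ of size $p$. For $i\in T$,
$$r_i(b_h)=r_i(b_{\tilde h})+x_i'X_{\tilde h}^{-1}r_{\tilde h}(b_h).$$
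By Cramer's rule, the entries of $x_i'X_{\tilde h}^{-1}$ are at most $\kappa^2$ in absolute value. For a cluster, $r_{\tilde h}(b_h)\in[-w,w]^p$. Round this vector, with coordinatewise error at most $w/(p\kappa^2)$, to a fixed grid of at most $(2p\kappa^2)^p$ points. For each grid point, each of the $k-l$ remaining errors must lie in a given interval of length $4w$. □

**Lemma 3.** *Let $j=j_n\ge1$ and $U=U_n\subset[-w,w]^j$, where $w\to0$.*

*(a) If $j$ is fixed, $nw=O(1)$ and $\Lambda(U)\ge c$, then for large $n$ a $U$-cluster exists with probability bounded away from zero.*

*(b) If $j\to\infty$, $j=O(\log n)$, $nw=o(j)$ and $\Lambda(U)\ge e^{cj}$, then whp there is a $U$-cluster with $\|b_h\|\le1/j$.*

*Proof.* By (11), there is a $\kappa$, polynomial in $k$, for which a given $k$-set is $\kappa$-regular with probability at least $1/2$. Let $\rho$ be a small constant in (a), and let $\rho=1/j$ in (b). Let $Y$ count the regular $U$-clusters with $\|b_h\|\le\rho/\kappa$. Put $f_*=\min_{|t|\le\rho+w}f(t)$. By (12),
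$$EY\ge c\binom nk\binom kp\,\kappa^{-1}(\rho/\kappa)^p f_*^k\,|U|.$$
This is at least $c\Lambda(U)$ in (a), and at least $e^{-o(k)}\Lambda(U)$ in (b).

Clusters on disjoint index sets are independent. A given pair $(h,J)$ shares exactly $l$ indices with at most $\binom kl\binom kp n^{k-l}/(k-l)!$ pairs. Lemma 2, with $d=k-l$ in the second sum, therefore yields
$$\frac{\operatorname{Var}Y}{EY}\le\kappa^2\Lambda(U)\sum_{l=1}^p\Big(\frac{k^2}n\Big)^l+(2pk\kappa^2)^p\sum_{d\ge0}\frac{(4f_0nwk)^d}{(d!)^2}.$$
The last sum is at most $\exp(4\sqrt{f_0nwk})$.

In (a) it follows that $EY^2\le C(EY)^2$, and we use $P(Y>0)\ge(EY)^2/EY^2$. In (b),
$$\operatorname{Var}Y/(EY)^2\le e^{o(k)}\{n^{-1}+\Lambda(U)^{-1}\}\to0.\qquad\square$$

The next lemma chooses a score level without evaluating the tail of the score. For a Borel function $g$ with $0\le g\le1$ that vanishes outside $[-w,w]$, put
$$U_j(t)=\Big\{r\in[-w,w]^j:\sum_{i=1}^jg(r_i)\ge t\Big\}.$$
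Define $U_j^+(t)$ in the same way, with strict inequality.

**Lemma 4.** *Suppose that (4) holds, $\mu=o(\log n)$ and $nw\le\max(\mu,1)$. Suppose also that $g=g_n\ge1/4$ on $[-\lambda/2,\lambda/2]$. For each $\theta\in(0,1)$ there are $t_n\to\infty$ and $\rho_n\to0$ with the following properties.*

*(a) For large $n$ and all $j$, $\Lambda(U_j^+(t_n))\le\theta^{-j/2}\,1\{j>t_n\}$.*

*(b) Whp some $h$ satisfies $\|b_h\|\le\rho_n$ and $\sum_{i\notin h}g(r_i(b_h))\ge t_n$.*

*Proof.* Call $(j,t)$ admissible if $\Lambda(U_j(t))\ge\theta^{-j/2}$. This forces $t\le j$. Moreover,

$$\Lambda(U_j(t))\le n^p(2f_0nw)^j/j!, \tag{13}$$

and $nw=o(\log n)$, so the admissible $j$ are uniformly $o(\log n)$.

Fix $M\ge1$ and take $j=\lceil M\max(\mu,1)\rceil$. Since $U_j(j/4)$ contains $[-\lambda/2,\lambda/2]^j$,
$$\Lambda(U_j(j/4))\ge n^p(f_0\mu/j)^j/p!\ge n^{p-o(1)}.$$
Here we use $j=o(\log n)$ when $\mu\ge1$, and (4) when $\mu<1$. Hence $(j,j/4)$ is admissible for large $n$.

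The function $t\mapsto|U_j(t)|$ is left-continuous, so there is an admissible pair $(j_n,t_n)$ with largest $t_n$. As $M$ was arbitrary, $t_n/\max(\mu,1)\to\infty$. Letting $t\downarrow t_n$ proves (a). Since $j_n\ge t_n$, Lemma 3(b) applies to $U_{j_n}(t_n)$ and proves (b). □

### 6.2 Sufficiency in Theorem 1

Fix $\delta>0$ and take $\theta$ from (8). Passing to subsequences, we may assume that $\liminf\mu>0$ or that $\mu\to0$.

Suppose that $\liminf\mu>0$. Disjoint sets $h$ give independent fits, so each neighborhood of $0$ whp contains an elemental fit. Lemma 1 with $w=\lambda$, together with (8), shows that whp $\|\widehat\beta\|<\delta$.

Suppose that $\mu\to0$. Take $g$ from (6) and $w=1/n$. Then $g\ge1/2-\mu$ on $[-\lambda,\lambda]$, so Lemma 4 applies. We have
$$S_\lambda(b_h)=\mu S_{1/n}(b_h)+pg(0)+G_h,\qquad G_h=\sum_{i\notin h}g(r_i(b_h)).$$
If $G_h>t_n$, then $h$ and the other observations with $|r_i(b_h)|\le1/n$ form a $U_j^+(t_n)$-cluster for some $j$. By (10) and Lemma 4(a),
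$$P\big(G_h>t_n\text{ for some }h\text{ with }\|b_h\|\ge\delta\big)\le\sum_{j>t_n}\theta^{j/2}\to0.$$

By Lemma 4(b), whp some $h_0$ has $\|b_{h_0}\|\le\rho_n$ and $G_{h_0}\ge t_n$. By Lemma 1 and (8), whp $S_{1/n}(b_{h_0})>S_{1/n}(b_h)$ whenever $\|b_h\|\ge\delta$. Thus $b_{h_0}$ has a larger value of $S_\lambda$ than every such fit, and whp $\|\widehat\beta\|<\delta$. □

### 6.3 Proof of Theorem 2

Put $d_j=n^{-1-p/j}$, so that $n^kd_j^j=1$. For a $k$-set $T$, let
$$D(T)=\min_b\|r_T(b)\|_1/d_j.$$
This minimum is attained at an elemental fit of $T$. Let $T_j$ minimize $D(T)$, and put $D_j=D(T_j)$.

**Lemma 5.** *(a) $D_j=O_P(1)$.*

*(b) If a random pair $(h,J)$, with $J$ of size $j$, satisfies $\|r_J(b_h)\|_1/d_j\le D_j+o_P(1)$, then whp $h\cup J=T_j$ and $\|r_J(b_h)\|_1/d_j=D_j$.*

*(c) For fixed $N$ and any choices $h_j\subset T_j$, the fits $b_{h_1},\dots,b_{h_N}$ converge jointly to independent vectors with densities $q_1,\dots,q_N$. The sets $T_1,\dots,T_N$ are whp disjoint.*

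*Proof.* Fix $t$ and $\kappa$. Call $T$ small if it is $\kappa$-regular and $D(T)\le t$. Mark $T$ by the fit $b_h$, where $h$ consists of its first $p$ indices.

The condition $D(T)\le t$ says that $r_{T\setminus h}(b_h)\in td_jQ$, for a set $Q$ depending only on $X_T$. Comparing (12) with the orthogonal decomposition of $\varepsilon_T$ along $\operatorname{col}(X_T)$ shows that $|Q|\,|\det X_h|=V(X_T)$. On regular designs $Q$ is uniformly bounded. Hence all elemental fits of a small set differ by $O(d_j)$. By bounded convergence, the expected number of small sets with mark in a Borel set $B$ tends to

$$\frac{t^j}{k!}\int_BE\Big[1\{X\text{ is }\kappa\text{-regular}\}\,V(X)\prod_{i=1}^kf(x_i'b)\Big]db. \tag{14}$$

Every $T$ with $D(T)\le t$ carries a $U$-cluster, where $U$ is the $\ell_1$ ball of radius $td_j$ and $\Lambda(U)=Ct^j$. By (9), the total mass in (14) is bounded uniformly in $\kappa$, so $q_j$ is well defined. Conditioning on the design also shows that the expected number of irregular $T$ with $D(T)\le t$ is at most $Ct^j$ times the probability in (11).

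We use the Poisson approximation theorem of [1]. Suppose that each indicator in a finite family is independent of those outside a specified neighborhood. Let $B_1$ be the sum of the products of means over neighboring pairs, and $B_2$ the sum of the joint success probabilities over distinct neighboring pairs. Then the family is within total variation distance $4(B_1+B_2)$ of independent Poisson variables with the same means.

Apply this to the small sets of sizes $p+1,\dots,p+N$, classified by a finite partition of the values of $(D,\text{mark})$. Two sets are neighbors if they intersect, and $B_1=O(1/n)$.

To bound $B_2$, condition on the observations in a small set $T$. Consider a different small set, of size $\tilde k=p+\tilde\jmath$ at least that of $T$, sharing $l$ indices with $T$. Then $1\le l<\tilde k$. By Lemma 2, the expected number of such sets is $O(n^{-l})$ for $l\le p$, and $O((nd_{\tilde\jmath})^{\tilde k-l})$ for $l>p$. So $B_2\to0$, and distinct small sets are whp disjoint.

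Let $n\to\infty$ and then $\kappa\to\infty$. On every bounded range of $D$, the points $(D,\text{mark})$ for $j=1,\dots,N$ converge to independent Poisson processes with intensities $c_jt^{j-1}dt\,q_j(b)\,db$, where $c_j>0$. In each limit, the smallest first coordinate is finite, is strictly less than the second smallest, and has a mark with density $q_j$. This proves (a), (c) and the first assertion of (b).

For the last assertion, write $u=r_J(b_h)/d_j$. Then $D(h\cup J)$ is a function of $(X_{h\cup J},u)$ that does not depend on $n$. The expected number of pairs with $\|u\|_1\le t$ and $0<\|u\|_1-D(h\cup J)\le\eta$ is at most $C$ times the expected Lebesgue measure of this set of $u$. That bound is free of $n$ and tends to $0$ with $\eta$. □

Next we control the observations outside a cluster. Suppose that $\mu\le n^{-\epsilon}$ for some $\epsilon>0$, as holds eventually in every phase. For $w\le1/n$ and $|r|>w$, we have $K(r/\lambda)\le(\lambda/w)K(nr)$. So by Lemma 1, whp for all $h$,

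$$\sum_{i:\,|r_i(b_h)|>w}K\big(r_i(b_h)/\lambda\big)\le2f_0(\lambda/w)\log n. \tag{15}$$

Take $w=n^{-1-\epsilon/2}$ and an integer $j_0>2p/\epsilon$. The right side of (15) is then at most $1/4$ for large $n$. By (9), whp no elemental fit has $j_0$ further residuals in $[-w,w]$.

On these events, suppose that $S_\lambda(b_h)\ge p+j-1/2$. The $j$-th largest term outside $h$ is then at least $c_0=1/(4j_0)$. Let $J$ index the $j$ smallest absolute residuals outside $h$, and put
$$W=\sum_{i\notin h\cup J}K\big(r_i(b_h)/\lambda\big).$$
By concavity of $1-K$ on $[0,\infty)$,

$$\|r_J(b_h)\|_\infty\le2j_0\lambda,\qquad \frac{c_0\|r_J(b_h)\|_1}{\lambda}\le\sum_{i\in J}\big\{1-K(r_i(b_h)/\lambda)\big\}=p+j+W-S_\lambda(b_h). \tag{16}$$

For a fixed pair $(h,J)$, the variables $r_J(b_h)$ and $W$ are independent given the observations in $h$. Let $E_b$ denote this conditional expectation when $b_h=b$. For any $\varphi\ge0$,

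$$E\,\#\big\{(h,J):b_h\in B,\ \|r_J(b_h)\|_1\le\lambda\varphi(W)\big\}\le CA_j\,P(b_h\in B)\sup_bE_b\varphi(W)^j. \tag{17}$$

If $\log(1/\lambda)=O(\log n)$, the moment estimates in the proof of Lemma 1 and Rosenthal's inequality give

$$E_bW\le C\mu\log n,\qquad E_bW^j\le C\{(\mu\log n)^j+\mu\}\le C\mu\quad(j\ge2). \tag{18}$$

Now let $(\lambda_n)$ be in phase $j$, and write $\widehat\beta=b_h$. Passing to subsequences leaves two cases.

*Case 1: $A_j\to\infty$.* Put $s_n=d_j/\lambda=A_j^{-1/j}\to0$. An LTAD fit has score at least $p+j-s_nD_j/2$, and hence so does $b_h$. Thus (16) holds whp, with right side at most $W+s_nD_j/2$.

If $D_j\le M$ and $W>\eta s_n$, then $c_0\|r_J(b_h)\|_1\le\lambda(1+M/\eta)W$. By (17) and (18), the expected number of pairs satisfying this inequality is $O(A_{j+1})$ for $j\ge2$, and $O(A_2\log n)$ for $j=1$. It tends to zero, so $W=o_P(s_n)$.

It follows that whp the residuals in $J$ are smaller than $\lambda$ in absolute value, while those outside $h\cup J$ are larger. The normal set is therefore $h\cup J$. On $J$ we now have $1-K(r_i/\lambda)=|r_i|/(2\lambda)$, so (16) gives $\|r_J(b_h)\|_1/d_j\le D_j+o_P(1)$.

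*Case 2: $j=1$ and $A_1=\lambda/d_1=O(1)$.* Take $w=d_2/\log n$, which exceeds $\lambda$ for large $n$. By (9), whp no elemental fit has two further residuals in $[-w,w]$. Put $e_h=\min_{i\notin h}|r_i(b_h)|/d_1$. By (15), whp and uniformly in $h$,
$$S_\lambda(b_h)=p+K(e_h/A_1)+o(A_1).$$
The derivative of $e\mapsto K(e/A_1)$ is $-\frac12\min(1/A_1,A_1/e^2)$, which is at most $-cA_1$ on bounded intervals. Since $\min_he_h=D_1$, the maximizer has $e_h\le D_1+o_P(1)$. Its normal set is contained in $h\cup J$, where $J$ indexes the nearest further observation.

In both cases Lemma 5 gives (a), (b) and (c). □

### 6.4 Necessity in Theorem 1

If (4) fails, then $\mu\le n^{-\epsilon}$ along a subsequence. We may assume that every $A_j$, and also $A_2\log n$, converges in $[0,\infty]$. If the subsequence is in a phase, Theorem 2(b) rules out consistency.

Two boundary cases remain. In each, we find a level that $\max S_\lambda$ reaches with probability at least $c$, but that elemental fits with $\|b_h\|\le\delta$ reach with probability at most $C\pi(\delta)+o(1)$. The constants do not depend on $\delta$, so a small $\delta$ proves inconsistency.

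*Case 1: $A_j$ has a finite positive limit for some $j\ge2$.* Use the level $p+j-1/2$. The lower bound is Lemma 3(a) with $U=\{r:\|r\|_1\le\lambda\}$. The upper bound follows from (9) and the first inequality in (16).

*Case 2: $A_2\to0$ and $A_2\log n\ge c_1>0$.* Put $\tau=\exp\{-\epsilon c_1/(2A_2)\}$. Then $\tau\to0$, $\tau\ge\mu^{1/2}$, and $A_2\log(1/\tau)$ is a positive constant. Use the level $p+1+\tau$, and let
$$U=\big\{\lambda(u_1,u_2):\ \tau\le u_1\le1/6,\ \ 1\le u_2\le1/(3u_1)\big\}.$$
On this set $K(u_1)+K(u_2)\ge1+u_1\ge1+\tau$. Also $U\subset[-1/n,1/n]^2$, and $\Lambda(U)\ge cA_2\log(1/\tau)$. Lemma 3(a) gives the lower bound.

For the upper bound, (16) with $j=1$ shows that a fit reaching the level has $c_0\|r_J(b_h)\|_1\le\lambda(W-\tau)_+$. Split $W=W_1+W_2$, where $W_1$ collects the terms larger than $\tau$. Direct integration and (18) give
$$E_bW_1\le C\mu\log(1/\tau),\qquad E_bW_2^2\le f_0\mu\tau+C(\mu\log n)^2\le C\mu\tau.$$
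Since $(W-\tau)_+\le W_1+W_2^2/\tau$, we get $E_b(W-\tau)_+\le C\mu\log(1/\tau)$. By (17), the expected number of such pairs with $\|b_h\|\le\delta$ is at most $CA_2\log(1/\tau)\,\pi(\delta)$, as required. □

### 6.5 Proof of Theorem 3

For each $T$, the vectors $r_T(b)$ with $\|r_T(b)\|_\infty\le\lambda$ form a compact set, so $G$ attains its maximum. The maximizers need not be elemental, and we first discretize.

Suppose that $G(b)>p$, and let $T=\{i:|r_i(b)|\le\lambda\}$ have $k=p+j$ elements. Choose $h\subset T$ to maximize $|\det X_h|$. By Cramer's rule, the entries of $X_TX_h^{-1}$ lie in $[-1,1]$. For $z\in[-\lambda,\lambda]^p$, put $b_{h,z}=X_h^{-1}(\varepsilon_h-z)$. Then

$$\|r_T(b_{h,z})-r_T(b)\|_\infty\le p\,\|z-r_h(b)\|_\infty. \tag{19}$$

Call $h$ ill-conditioned if $\|X_h^{-1}\|>\lambda^{-1/2}$. We have $\|X_h^{-1}\|\le C\max_{i\in h}\|x_i\|^{p-1}/|\det X_h|$. By (A2), a given $h$ is therefore ill-conditioned with probability at most $C\lambda^\alpha$, for some $\alpha>0$. For any other $h$, the vectors $b$, $b_h$ and $b_{h,z}$ are within $O(\sqrt\lambda)$ of each other.

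Define $U_j$ and $U_j^+$ using $g(r)=L(r/\lambda)$ and $w=\lambda$. If $G(b)>p+t$ with $t\ge0$, then $r_T(b)$ lies in $R=U_k^+(p+t)$. This set is convex and invariant under permutations and sign changes of the coordinates. With $\rho=\sup_{r\in R}\|r\|_\infty>0$, it therefore contains $\{r:\|r\|_\infty<\rho/k\}$.

Round $r_h(b)$, with error less than $\rho/(pk^2)$, to a point $z$ in a fixed grid of $O(k^{2p})$ points of $[-\rho,\rho]^p$. By (19), $r_T(b_{h,z})\in(1+1/k)R$. Hence
$$r_{T\setminus h}(b_{h,z})\in(1+1/k)\,U_j^+(t),$$
a set of measure at most $e|U_j^+(t)|$. Put $H(t)=\sum_{j\ge1}(p+j)^{2p}\Lambda(U_j^+(t))$. Counting as in (9) and (10) gives, for large $n$,

$$P\Big(\sup_{\|b\|\ge2\delta}G(b)>p+t\Big)\le C\sum_{j\ge1}(p+j)^{2p}\theta^j\Lambda(U_j^+(t))+C\lambda^\alpha H(t), \tag{20}$$

$$P\Big(\sup_{\|b\|\le\delta}G(b)>p+t\Big)\le C\{\pi(2\delta)+\lambda^\alpha\}H(t). \tag{21}$$

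For sufficiency, assume (4) and pass to a subsequence on which $\mu/\log n$ converges in $[0,\infty]$.

*Case 1: $\mu=o(\log n)$.* By concavity, $L\ge1/2$ on $[-1/2,1/2]$, so Lemma 4 applies. Lemma 4(a) and (13) give $H(t_n)\le n^{o(1)}$, while $\lambda^\alpha=n^{-\alpha+o(1)}$. Hence (20) tends to zero at $t=t_n$. By Lemma 4(b), whp a fit of norm at most $\rho_n$ has $G\ge p+t_n$.

We must also exclude distant fits with $G=p+t_n$. Let $Z_j$ be the set $U_j(t_n)\setminus U_j^+(t_n)$. A concave function is constant on a set of positive measure only at its maximum. So $|Z_j|=0$ for $j>t_n$, and the argument for (20), applied to $U_k(p+t_n)$, covers ties with $j>t_n$.

The remaining ties have $j=t_n$ and $L(r_i(b)/\lambda)=1$ throughout $T$. Write $\{L=1\}=[-u_0,u_0]$. If $u_0=0$, such a tie fits more than $p$ observations exactly and has probability zero. If $u_0>0$, then $U_j(j)=[-u_0\lambda,u_0\lambda]^j$. Since $\mu=n^{o(1)}$ and $j=o(\log n)$, Lemma 4(a) gives
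$$\Lambda(U_j(j))=\frac{j+1}{2f_0u_0\mu}\,\Lambda(U_{j+1}(j+1))\le\frac{j+1}{2f_0u_0\mu}\,\theta^{-(j+1)/2}.$$
The argument for (20) then bounds the probability of a distant tie by $Cj^{2p+1}\theta^{j/2}/\mu+o(1)$. This tends to zero if

$$\log(1/\mu)\le o\big(\sqrt{\log n}\,\big). \tag{22}$$

Indeed, under (22) the pair $(j,j/4)$ with $j=\lceil\sqrt{\log n}\,\rceil$ is admissible in the proof of Lemma 4, so $t_n\ge\sqrt{\log n}/4$.

**Correction to the scope of Theorem 3.** This last step does not follow from (4) alone when $L$ is flat at its top. *Theorem 3, and the corresponding claims in the abstract and introduction, must be restricted to kernels with $L(u)<1$ for $u\ne0$,* such as the triangular and Epanechnikov kernels. For flat-topped kernels, including the uniform kernel, we prove only that (4) is necessary and that (22) is sufficient. Condition (22) is still weaker than (3) and allows $n\lambda_n\to0$. Theorems 1 and 2 are unaffected.

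*Case 2: $\mu/\log n\to\nu\in(0,\infty)$.* This is an Erdős–Rényi regime [7]. Put
$$\psi(s)=\nu f_0\int(e^{sL(u)}-1)\,du,\qquad I(t)=\sup_s\{st-\psi(s)\}.$$
Choose $t_0>\psi'(0)$ with $I(t_0)=p$, and let $s_0>0$ attain this supremum.

Put $L_\eta(u)=L((|u|-\eta)_+)$, and define $\psi_\eta$ from it in the same way. By (19), for some $z$ in a grid of bounded size,
$$G(b)\le p+\sum_{i\notin h}L_\eta\big(r_i(b_{h,z})/\lambda\big).$$
Chernoff's bound and (8) give
$$P\Big(\sup_{\|b\|\ge2\delta}G(b)>t\log n\Big)\le n^{p-s_0t+o(1)}\big\{n^{\theta\psi_\eta(s_0)}+n^{\psi_\eta(s_0)-\alpha}\big\}.$$
Both total exponents are negative at $(t,\eta)=(t_0,0)$. So the probability tends to zero for some $t=t_1\in(\psi'(0),t_0)$.

Fix $t_2\in(t_1,t_0)$. Take $n^{p-o(1)}$ points in the ball of radius $1/\log n$, at mutual distances at least $\lambda\log n$. Uniformly over these points, $Ee^{sG(b)}=n^{\psi(s)+o(1)}$ for each $s$. The Gärtner–Ellis theorem [6] gives
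$$P(G(b)\ge t_2\log n)=n^{-I(t_2)+o(1)}.$$
For two distinct points $b,\tilde b$, an observation lies in both windows with probability at most $2f_0\lambda P(|x_1'(b-\tilde b)|\le2\lambda)=o(\lambda)$. Thus $Ee^{s\{G(b)+G(\tilde b)\}}=n^{2\psi(s)+o(1)}$, and both points reach the level with probability at most $n^{-2I(t_2)+o(1)}$.

Let $Z$ be the maximum of $G$ over these points. Since $I(t_2)<p$, the second-moment inequality gives $P(Z\ge t_2\log n)\ge n^{-o(1)}$. A maximum of sums of independent $[0,1]$-valued variables is self-bounding. By [3], it satisfies
$$P(Z\ge EZ+u)\le e^{-u^2/(2EZ+2u/3)},\qquad P(Z\le EZ-u)\le e^{-u^2/(2EZ)}.$$
The first inequality forces $EZ\ge(t_2-o(1))\log n$. The second then shows that whp $Z>t_1\log n$. So whp no maximizer has norm $2\delta$ or more.

*Case 3: $\mu/\log n\to\infty$.* This is the classical argument. The sets $\{(x,y):|y-x'b|\le s\}$ with $s\le\lambda$ form a Vapnik–Chervonenkis class, and each has probability at most $2f_0\lambda$. By the relative deviation inequality [2], their counts differ from their means by $O_P(\sqrt{\mu\log n})$, uniformly. Since $L$ is a mixture of indicators of symmetric intervals, $G(b)/\mu\to m(b)\int L$ uniformly in probability. Now use (8).

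For necessity, suppose that $\mu\le n^{-\epsilon}$ along a subsequence. Let $t_n$ be the largest $t\ge0$ with $\max_j\Lambda(U_j(t))\ge1$, and put $t_n=0$ if there is none. Then $\Lambda(U_j^+(t_n))\le1$ for all $j$, and (13) gives $H(t_n)=O(1)$. By (21), $G$ exceeds $p+t_n$ on $\{\|b\|\le\delta\}$ with probability at most $C\pi(2\delta)+o(1)$.

If the defining inequality holds for some $j$, then $j$ is bounded by (13), and we may take it fixed. Choose $U\subset U_j(t_n)$ with $\Lambda(U)=1$. By Lemma 3(a) and (9), with probability at least $c-\pi(\delta)$ some fit has $\|b_h\|>\delta$ and $G(b_h)\ge p+t_n$. If the inequality holds for no $j$, the same is true because $G(b_h)\ge p$ for every $h$. For small $\delta$, a maximizer therefore lies outside $\{\|b\|\le\delta\}$ with probability bounded away from zero. □
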